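# On the Width of Exact Region Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized belief propagation (GBP) is exact on a junction tree, whose regions must be as wide as the tree-width of the model. This paper asks whether a valid region graph of much smaller region-width can be exact too, meaning that the minima of its free energy have the true marginals. We answer this for the Ising model without external fields. A graph has a region graph of region-width $W$ that is exact for all interactions if and only if the linear relaxation on sets of $W+1$ variables is tight. For $W=2$ and $W=3$ these are the graphs without a $K_5$ minor. Thus regions of three variables suffice for every planar graph, however large its tree-width. If the interactions are bounded, three variables per region suffice for every graph. The number of regions is then polynomial in the bound and in the size and degree of any arithmetic circuit for the partition function, and hence polynomial for planar graphs.

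## 1 INTRODUCTION

Region-based free energies [Yedidia et al., 2005] span the range from the Bethe approximation to exact inference. In [Welling, 2004] the cost of a region was measured by its "region-width", and a method was proposed for building a good region graph (RG) under a bound on that width. The simplest regions that improve on the Bethe approximation are triangles and longer loops, which have width 2.

It is natural to expect that such a bound rules out exactness on graphs of large tree-width. The exact RGs in [Welling, 2004] are obtained by reducing one region that contains the whole model, and the standard example is the junction tree. For Kikuchi approximations, whose regions are distinct sets ordered by inclusion, it was shown in [Pakzad and Anantharam, 2005] that generically only the junction tree case is exact. A valid RG is more general, however. It may contain several copies of a region, and these need not be forced to agree.

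The question of this paper is therefore: *how much region-width does an exact region graph need?* For the Ising model without fields, we find that the only obstruction occurs at infinitely strong interactions, where the free energy becomes a linear program (Theorem 1). For bounded interactions, width 2 is always enough, and a polynomial number of regions suffices on planar graphs (Theorem 2). In both results the RG is fixed before the interactions are chosen, and no variables or factors are added to the model. The results concern the global minima of the free energy. We make no claim that message passing converges to them.

## 2 REGION GRAPHS AND EXACTNESS

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $n\ge3$. For spins $x_i=\pm1$ and interactions $J\in\mathbb R^E$, define

$$p_J(x)=\frac1{Z(J)}\prod_{ij\in E}\exp\big(J_{ij}\,[x_i=x_j]\big). \tag{1}$$

The node marginals are uniform. An edge marginal is therefore determined by its *agreement probability* $p_J(x_i=x_j)$, and the vector of these probabilities is $\nabla\log Z(J)$.

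Let $M(G)\subseteq[0,1]^E$ be the polytope of agreement vectors of all distributions on the spins. Let $L_k(G)\supseteq M(G)$ be the set of agreement vectors of mutually consistent families of distributions, with one distribution for each set of at most $k$ variables. This is the Sherali–Adams relaxation [Wainwright and Jordan, 2008].

We use the definitions of [Welling, 2004]. A region is a set of variables together with some of the factors on them. An RG is a directed acyclic graph of regions in which each child is a subregion, possibly a copy, of its parent. The counting numbers are given by a sum over ancestors,

$$c_r=1-\sum_{r'\in Anc(r)}c_{r'}. \tag{2}$$

The RG is *valid* if the regions containing any given variable or factor (C1) form a connected subgraph and (C2) have counting numbers that sum to 1. All RGs below are valid. The width of a region is the tree-width of the graph on its variables in which its factors and its children form cliques. The region-width of an RG is the largest width of its regions.

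Beliefs $b=\{b_r\}$ are distributions on the regions such that each parent marginalizes to its children. Zero entries are allowed. By C1 the beliefs define node beliefs $b_i$ and an agreement probability $a_e(b)$ for each factor. The free energy is

$$\mathcal F_{RG}(b)=-J\cdot a(b)-H_{RG}(b),\qquad H_{RG}(b)=\sum_r c_rH(b_r).$$

Throughout, $|\cdot|$ and $\operatorname{dist}$ refer to the maximum norm.

**Definition:** *Let $0<B\le\infty$. An RG is "exact up to $B$" if, whenever $|J|<B$, every global minimum of $\mathcal F_{RG}$ has the true node and edge marginals.*

In that case

$$\min\mathcal F_{RG}=-\log Z(J)-C\qquad(|J|<B) \tag{3}$$

for a constant $C$ that does not depend on $J$. Indeed, $-\min\mathcal F_{RG}$ is convex in $J$ and has $\nabla\log Z(J)$ as a subgradient at every point.

*Flipping* a set of spins in all beliefs preserves the constraints and $H_{RG}$. It replaces $a_e$ by $1-a_e$ on the edges that leave the set. If we also negate $J_e$ on those edges, then $\log Z(J)-J\cdot a$ is unchanged.

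## 3 WEIGHTS AND PENALTIES

We first show that Eq. 2 places almost no restriction on the entropy. A *system* consists of node beliefs $b_i$ and finitely many *tables* $b_t$. Each table is a distribution on two or more variables, with marginals $b_i$. Specified pairs of tables must have the same marginal on specified common variables. Many tables may use the same variables. For each $e\in E$ one pair table is designated as the edge table. We write $I(b_t)=\sum_{i\in t}H(b_i)-H(b_t)$.

**Proposition 1: Weights**
*For any system and any integers $w_t$, there is a valid RG with the same feasible beliefs and with*

$$H_{RG}(b)=\sum_iH(b_i)-\sum_tw_tI(b_t). \tag{4}$$

*No region has more variables than the largest table. The number of regions is polynomial in the size of the system and the bit length of the weights.*

**Proof:** Make each table an outer region, and put the factor $e$ in its edge table only. Then C1 and C2 hold for factors. Represent each constraint by a new common child of its two tables, with counting number $-1$.

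Next we adjust the total weight of the belief of any such region $r$. Take $d\ge2$ layers of factor-free copies of $r$, of sizes $k_1,\dots,k_d$, and link every copy to all copies in the next layer. By Eq. 2 and induction, their counting numbers sum to $1-\prod_i(1-k_i)$. Add one more copy as a common child of $r$ and of one copy in the top layer. The counting numbers of any region and its ancestors sum to 1, so this child has counting number $-1$.

All new beliefs are forced to equal $b_r$, and no old region gains an ancestor. The weight of $b_r$ has therefore changed by $-\prod_i(1-k_i)$. Using $j$ layers of size 3, and two or three layers of size 2, we can make this $\pm2^j$. By binary expansion we give each table weight $w_t$ and each constraint region weight 0.

Finally, add a region $\{i\}$ as a child of every region containing $i$. This ensures C1 and C2 for variables and gives Eq. 4. □

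We will use large weights to enforce constraints exactly. Put $\eta(u)=-u\log u$, $h(u)=\eta(u)+\eta(1-u)$ and $\phi(u)=u+\eta(u)$. On $[0,1]$ the function $\phi$ is increasing and concave with $\phi(0)=0$, and $|\eta(u)-\eta(u')|\le\phi(|u-u'|)$. Call a function $\Psi$ on a subset of a unit cube *$K$-regular* if

$$|\Psi(y)-\Psi(y')|\le K\phi(|y-y'|).$$

Every linear combination of entropies is $K$-regular for some $K$.

**Lemma:** *Let $Q\subseteq P$ be nonempty compact sets and let $\Psi$ be $K$-regular on $P$. Suppose $\Pi=0$ on $Q$ and $\Pi\ge\phi(\operatorname{dist}(\cdot,Q))/K$ on $P$. If $N>K^2$, then the maxima of $\Psi-N\Pi$ on $P$ are exactly the maxima of $\Psi$ on $Q$.*

**Proof:** Moving a point at distance $d>0$ from $Q$ to a nearest point of $Q$ gains at least $(N/K-K)\phi(d)>0$. □

To verify the hypothesis we use *Hoffman's bound* [Hoffman, 1952], [Schrijver, 1986, Ch. 10]. If a point violates each constraint of a feasible linear system by at most $\varepsilon$, then it lies within $K\varepsilon$ of a solution. For a rational constraint matrix, $\log K$ is polynomial in the bit size of the matrix.

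We call a number *moderate* if it is at most exponential in a polynomial of the size of the data at hand. A bounded number of applications of the Lemma with moderate $K$ produces moderate weights. By Proposition 1, these cost only polynomially many regions.

## 4 COMPUTING WITH TRIANGLES

Suppose for the moment that all node beliefs are uniform. A pair table is then determined by its agreement probability $a$, which we call a *register*. Its entropy is $\log2+h(a)$.

Consider a table on three spins whose pair marginals have registers $a_1,a_2,a_3$. Its eight states form four pairs $\{x,-x\}$, with masses

$$\sigma=\tfrac12(a_1+a_2+a_3-1),\qquad a_1-\sigma,\quad a_2-\sigma,\quad a_3-\sigma.$$

Here $\sigma$ is the probability that all three spins agree. The table exists if and only if these masses are nonnegative, and we then call $(a_1,a_2,a_3)$ a *triangle*. Equivalently,

$$(a,a',1-u)\text{ is a triangle}\iff|a-a'|\le u\le\min(a+a',\,2-a-a'). \tag{5}$$

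The value $u=|a-a'|$ is always allowed. The triangle $(a,a',1)$ forces $a'=a$, and the triangle $(a,a',0)$ forces $a'=1-a$.

The table has one remaining parameter $\tau$. Each mass $\pi$ splits into $(\pi\pm\tau)/2$ according to the sign of the product of the spins. Thus $|\tau|\le\mu$, where $\mu$ is the smallest mass. The entropy is largest at $\tau=0$ and smallest at $\tau=\pm\mu$. Write these two values as $\log2+H^+$ and $\log2+H^-$. Both are $O(1)$-regular functions of the registers. Since $h(\frac{1+u}2)\ge(1-|u|)\log2$,

$$H^+=\eta(\sigma)+\sum_k\eta(a_k-\sigma),\qquad H^+-3\mu\le H^-\le H^+. \tag{6}$$

Fix $\delta=1/L$, where $L$ is a sufficiently large absolute constant divisible by 12. Constants in $O(\cdot)$ are independent of $\delta$ unless stated otherwise.

### 4.1 REGISTERS

Introduce a pair table $Y_{ij}$, called a *wire*, for every pair of variables. For every three variables, introduce a table whose pair marginals are the three wires. The wires are *frozen* if the node beliefs are uniform and there are signs $s_i$ such that $x_ix_j=s_is_j$ with probability one under each $Y_{ij}$. After a flip we may take all $s_i=1$.

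A table on $\{i,j,k\}$ with marginal $Y_{jk}$ then copies a register from the pair $ij$ to the pair $ik$. Two such steps move a register to any pair. To *impose a triangle* on three registers means to copy them in this way to the three pairs of a fresh table on $\{1,2,3\}$.

We need to freeze the wires and to create some constants. The *core* is the following system on $\{1,2,3\}$. It contains the three wires and their triple table. With $\ell=L/2$, it also contains pair tables $D,z,r_0,\dots,r_{\ell-1}$ on $\{1,2\}$, whose registers we denote by the same letters. Set $r_\ell=Y_{12}$, $\rho=r_{\ell-1}$ and $\alpha=r_{\ell/2-1}$. Impose the triangles

$$(r_j,r_{j+1},\rho)\ \ (0\le j<\ell),\quad(\rho,\rho,\rho),\quad(r_0,r_0,D),\quad(r_2,z,D),\quad(\alpha,\alpha,z).$$

**Proposition 2: Constants**
*The core has a belief $b^*$ with frozen wires, all $s_i=1$, $D=0$ and $r_j=\frac12+j\delta$, for which the following holds. Let $\mathcal O$ be the set of flips of $b^*$. There is a function $\Pi$, equal to a constant plus an integer combination of the $I(b_t)$, such that $\Pi=0$ on $\mathcal O$ and $\Pi\ge\phi(\operatorname{dist}(\cdot,\mathcal O))$ on all core beliefs.*

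**Proof:** Let $X_0$ be the polytope of core beliefs, with arbitrary node beliefs. We define four functions $\Pi_k$ and let $X_k$ be the set of minima of $\Pi_k$ on $X_{k-1}$.

(I) Let $\Pi_1=I(r_0)+\sum_Y(\log2-I(Y))\ge0$, where $Y$ runs over the three wires and $D$. It vanishes exactly when the wires are frozen, $r_0=\frac12$ and $D\in\{0,1\}$. Such beliefs exist, as step (II) shows. We take all $s_i=1$.

(II) Let $\Pi_2=-I(\rho)$, which equals $h(\rho)-\log2$ on $X_1$. The triangle $(\rho,\rho,\rho)$ gives $\rho\ge\frac13$. By Eq. 5 we have $r_{j+1}-r_j\le1-\rho$, and summing gives $\rho\le1-\delta$. The minimum is therefore at $\rho=1-\delta$, which forces $r_j=\frac12+j\delta$ and $\alpha=\frac34-\delta$. Both values of $D$ are feasible, and the masses of $(\alpha,\alpha,z)$ are

$$(\tfrac12-2\delta,\ \tfrac14+\delta,\ \tfrac14+\delta,\ 0)\ \text{ if }D=0,\qquad(\tfrac12,\ \tfrac14-\delta,\ \tfrac14-\delta,\ 2\delta)\ \text{ if }D=1.$$

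(III) Let $\Pi_3=-I(b_t)$ for the table $t$ of $(\alpha,\alpha,z)$. By Eq. 6, its minimum for $D=1$ exceeds its minimum for $D=0$ by at least $\eta(2\delta)-O(\delta)>0$. So $D=0$ on $X_3$.

(IV) Let $\Pi_4=-\sum_tI(b_t)$, summed over the core. On $X_3$ every triple table except that of $(\rho,\rho,\rho)$ has $\mu=0$ and is determined. The remaining table is optimal at $\tau=\pm\mu$, and flipping all spins exchanges these two choices. Hence $X_4$ is the set $\mathcal O$ of flips of a single belief $b^*$.

Shift each $\Pi_k$ so that it vanishes on $\mathcal O$. In the rest of this proof, constants may depend on $L$.

We claim that $b^*$ is the only core belief that vanishes wherever $b^*$ does. The zeros of the wires and of $D$ force uniform node beliefs. The triangle $(r_0,r_0,D)$ then gives $r_0=\frac12$. The vanishing masses of $(r_j,r_{j+1},\rho)$ give $r_{j+1}-r_j=1-\rho$, so all registers are determined. Finally, each triple table has a zero entry, which determines its $\tau$.

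Let $b$ be close to $b^*$, put $d=|b-b^*|$, and let $\varepsilon\le d$ be the largest entry of $b$ at a zero of $b^*$. The claim and Hoffman's bound give $d=O(\varepsilon)$. In each entropy, the entries that are positive in $b^*$ contribute a change of $O(d)$, and the other entries contribute nonnegative amounts. Thus, near $b^*$,

$$\Pi_k\ge-O(d)\ \text{ for all }k,\qquad\Pi_4\ge\eta(\varepsilon)-O(d)\ge\kappa\,\phi(d)$$

for some $\kappa>0$.

Call a continuous function *sharp* if it vanishes on $\mathcal O$ and is at least a positive multiple of $\phi(\operatorname{dist}(\cdot,\mathcal O))$ on a neighborhood of $\mathcal O$ in $X_0$. We have shown that $\Pi_4$ is sharp, and that adding a positive multiple of any $\Pi_k$ preserves sharpness.

Suppose $\Pi$ is sharp and positive on $X_k\setminus\mathcal O$. The set of points of $X_{k-1}\setminus\mathcal O$ with $\Pi\le0$ is compact, and $\Pi_k>0$ on it. So for a large integer $N$, the function $\Pi+N\Pi_k$ is sharp and positive on $X_{k-1}\setminus\mathcal O$. Start from $\Pi_4$ and apply this for $k=3,2,1$. By compactness, an integer multiple of the result satisfies the required bound. □

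A *register program* has a list of registers in $[0,1]$ that includes the $a_e$. Its constraints are triangles whose entries are registers, complements of registers, or multiples of $\delta$. Its objective $\Theta$ is a constant plus an integer combination of terms $h$, $H^+$ and $H^-$. The coefficients of the $H^+$ must be positive and those of the $H^-$ negative.

For the next two propositions, fix a flip-invariant, $K$-regular function $T$ on $[0,1]^E$. We say that an RG *simulates* a program with objective $\Theta$ if, for some constant $C$:

- **(S1)** $H_{RG}(b)\le C+T(a(b))$ for all beliefs, with equality only if the node beliefs are uniform.
- **(S2)** For every feasible point $y$ of the program, there are beliefs with uniform node beliefs, $a(b)=a(y)$ and $H_{RG}(b)=C+\Theta(y)$.

**Proposition 3: Registers**
*A feasible register program with $\max(\Theta-T(a))=0$ is simulated by an RG with at most three variables per region. The number of regions is polynomial in $n$, $\log K$ and the bit size of the program.*

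**Proof:** Take the core, all wires, and one pair table per register, using the edge table for $a_e$. Obtain complements from $D$ and constants from the $r_j$, and impose the triangles of the program. Use a separate table for each term $H^\pm$. Give the tables the coefficients of $\Theta$ as weights, and let $\Psi$ be the right side of Eq. 4 minus $T(a)$.

Let $Q_1$ be the set of beliefs whose core lies in $\mathcal O$. Let $Q_2\subseteq Q_1$ be the subset on which all wires are frozen. On the part of $Q_2$ with all $s_i=1$, the registers range over exactly the feasible set of the program. The parameters $\tau$ outside the core vary independently of each other. Maximizing over them gives $H^+$ for positive weights and $H^-$ for negative weights, and so turns $\Psi$ into $\Theta-T(a)+C_0$ for a constant $C_0$. By flip invariance, $\max_{Q_2}\Psi=C_0$.

On $Q_1$ the spin $x_1$ is uniform. Hence $\log2-I(Y_{1i})$ is the conditional entropy $H(x_1|x_i)$ under $Y_{1i}$. Let $\varepsilon$ be the smaller of the agreement and disagreement probabilities of $Y_{1i}$. The conditional entropy vanishes only if $\varepsilon=0$, and it is at least $H(Y_{1i})-\log2\ge\eta(\varepsilon)-O(\varepsilon)$. By compactness it is at least a constant multiple of $\phi(\varepsilon)$.

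If $\varepsilon=0$ for all $i$, the triple tables freeze all the other wires. Every choice of signs is feasible, by flipping. Hoffman's bound therefore shows that

$$\Pi'=\sum_{i>3}\big(\log2-I(Y_{1i})\big)$$

satisfies the hypothesis of the Lemma for $Q_2\subseteq Q_1$, with a moderate constant. In the same way, the function $\Pi$ of Proposition 2 satisfies it for $Q_1$ inside the set of all beliefs.

Applying the Lemma twice, we choose moderate integers, first $N'$ and then $N$, such that the maxima of $\Psi-N'\Pi'-N\Pi$ are those of $\Psi$ on $Q_2$. Up to an additive constant, the two penalties only change the weights in Eq. 4. Proposition 1 now gives an RG that satisfies S1 and S2. □

### 4.2 ENTROPY PROGRAMS

Triangles give us inequalities between registers. The main step is to obtain arbitrary linear equations, which an identity between entropies makes possible.

Put $g(p,q)=\eta(p)+\eta(q)-\eta(p+q)$, which is homogeneous of degree one. An *entropy program* consists of a nonempty polytope $P\subseteq[0,1]^m$, given by rational linear constraints, and an objective $\Theta$. The coordinates include the $a_e$, and $\Theta$ is an integer combination of terms $g(y_i,y_j)$.

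**Proposition 4: Simulation**
*Proposition 3 also holds for entropy programs.*

**Proof:** We translate the entropy program into a register program.

*Addition.* A *signal* $v$ is a register $\frac13+v$ that is confined to $|v|\le\delta$ by the triangle $(\frac13+v,\frac13,1-\delta)$. Let $p_k=\frac13+v_k$, $k=1,2,3$, be three such registers, and introduce three more, $q_1,q_2,q_3$. Impose the five triangles that appear in

$$\Gamma=H^-(p_1,p_2,p_3)+2H^-(q_1,q_2,q_3)+\sum_kH^-(q_k,q_k,p_k)-2\sum_kh(p_k)-4\log2. \tag{7}$$

Let $\sigma\le\frac32\delta$ be the largest of their five all-agree masses. By Eq. 6,

$$\Gamma\ge\eta(\sigma)+\sum_k\big[4\eta(q_k)-2\eta(1-p_k)\big]-4\log2-O(\sigma),$$

with equality if $\sigma=0$. We have $1-p_k=2q_k+O(\sigma)$ and $\sum_kq_k=1+O(\sigma)$. We also have the identity $4\eta(q)-2\eta(2q)=4q\log2$. So the sum equals $4\log2+O(\sigma)$. As $\delta$ is small, it follows that

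$$\Gamma\ge\tfrac12\phi(\sigma),\qquad\Gamma=0\ \text{ if }\sigma=0.$$

If $\sigma=0$ then $v_1+v_2+v_3=0$. Conversely, if this sum is zero, then $q_k=(1-p_k)/2$ is feasible and gives $\sigma=0$.

The relation $v_1+v_2+v_3=0$ lets us negate, add, double and halve signals. Any integer linear equation among signals and the constant $\delta$ can therefore be expressed by polynomially many such relations. To stay in range, first halve every signal $k$ times, where $2^k$ exceeds the sum of the absolute values of the coefficients. Then evaluate the equation by doubling and adding.

*Conversion.* Given signals $v$ and $-v$, introduce a register $u$, confined to $[0,2\delta]$ by the triangle $(u,\delta,1-\delta)$. Impose the two triangles that appear in

$$\Lambda=H^-(u,\tfrac13-v,\tfrac23)-H^+(\tfrac13+v,\tfrac13+v,\tfrac13)+2\eta(\tfrac13)-\eta(\tfrac23).$$

With $\sigma=(u-v)/2$, their masses are

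$$(\sigma,\ v+\sigma,\ \tfrac13-v-\sigma,\ \tfrac23-\sigma)\quad\text{and}\quad(v,\ \tfrac13,\ \tfrac13,\ \tfrac13-v).$$

They are feasible exactly when $0\le v\le u$. Since $\eta$ increases on $[0,2\delta]$, Eq. 6 gives $\Lambda\ge\eta(\sigma)-O(\sigma)\ge\frac12\phi(\sigma)$. It also gives $\Lambda=0$ when $u=v$.

*Amplification.* Given a register $y$ and a signal $v$, convert the signals $v$ and $\delta-v$ into registers $u$ and $u'$. Impose a chain of triangles $(z_j,z_{j+1},1-u)$ with $z_0=0$, $z_L=y$ and fresh intermediate registers. Impose a second chain from $0$ to $1-y$, using $u'$. By Eq. 5, $y\le Lu$ and $1-y\le Lu'$. When $u=v$ and $u'=\delta-v$, these inequalities force $v=\delta y$. For every $y\in[0,1]$, this value of $v$ is feasible with equally spaced chains.

*Assembly.* By homogeneity we may assume that $p+q\le1$ in each term $g(p,q)$, and we add a coordinate $r=1-p-q$. The triangle $(p,q,r)$ then has $\mu=0$, so

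$$g(p,q)=H^\pm(p,q,r)-h(r).$$

We choose the sign to match the coefficient of the term. With rescaled slack coordinates, we may assume that $P$ is cut out of the unit cube by equations. Give each coordinate a register and a signal, tie the two together by amplification, and express the equations of $P$ through the signals.

Let $P_0$ be the polytope defined by all these triangles. Let $P_1\subseteq P_0$ be the subset where $\sigma=0$ in every addition. Let $P_2\subseteq P_1$ be the subset where also $\sigma=0$ in every conversion. Then $P_2$ projects onto $P$, and the translated objective equals $\Theta$ on $P_2$.

By Hoffman's bound, $\sum\Lambda$ satisfies the hypothesis of the Lemma for $P_2\subseteq P_1$, and $\sum\Gamma$ satisfies it for $P_1\subseteq P_0$. Subtract a suitable moderate multiple of $\sum\Lambda$ from the objective, and then a suitable moderate multiple of $\sum\Gamma$. The coefficients of $H^\pm$ have the signs required of a register program. The new objective equals $\Theta$ on $P_2$, and the maximum of its difference from $T(a)$ is still 0. Now apply Proposition 3. □

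**Corollary: Exactness**
*Let $B<\infty$. Suppose an entropy program satisfies $\max_P(J\cdot a+\Theta)=\log Z(J)$ for all $|J|<B$. Then some RG with at most three variables per region is exact up to $B$. Its size is polynomial in $n$, $\log(2+B)$ and the bit size of the program.*

**Proof:** Take $T(a)=\inf_{|J|<B}[\log Z(J)-J\cdot a]$. This function is flip-invariant and $B|E|$-Lipschitz, hence regular. It satisfies $\max_P(\Theta-T(a))=0$. For the RG of Proposition 4, S1 gives

$$H_{RG}(b)\le C+T(a(b))\le C+\log Z(J')-J'\cdot a(b)\qquad(|J'|<B). \tag{8}$$

Fix $J$ with $|J|<B$. By S2, some belief attains equality throughout at $J'=J$, and so every minimum $b$ of $\mathcal F_{RG}$ does. The first equality makes its node beliefs uniform. The second says that $J$ is an interior minimum of $\log Z(J')-J'\cdot a(b)$. Hence $a(b)=\nabla\log Z(J)$. □

## 5 ARBITRARY INTERACTIONS

**Theorem 1: Width**
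*Let $W\ge1$. The graph $G$ has an RG of region-width at most $W$ that is exact for all $J$ if and only if $L_{W+1}(G)=M(G)$. In that case, at most $W+1$ variables per region suffice.*

**Proof:** Suppose such an RG exists. Take $a\in L_{W+1}(G)$ together with its consistent family. An inner region is a clique in the graph of its parent, so it has at most $W+1$ variables. Give it the corresponding distribution from the family. An outer region has a tree decomposition with bags of at most $W+1$ variables. Give it a joint extension of the distributions on these bags, which exists by the junction tree theorem.

Each factor and each child of an outer region lies inside a bag. So these beliefs $b$ are feasible and $a(b)=a$. By Eq. 3, for all $J$,

$$J\cdot a+H_{RG}(b)\le C+n\log2+\max_{a'\in M(G)}J\cdot a'.$$

Scaling $J$ to infinity shows that no hyperplane separates $a$ from $M(G)$. Thus $a\in M(G)$.

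Conversely, suppose $L_{W+1}(G)=M(G)$. If $W=1$, then $M(G)=[0,1]^E$. So $G$ is a forest, and the Bethe approximation is exact.

For $W\ge2$, let $S(a)$ be the largest entropy of a distribution with agreement vector $a\in M(G)$. By Hoffman's bound, a distribution with vector $a$ lies within a constant times $|a-a'|$ of one with vector $a'$. Hence $S$ is $K$-regular for some $K$. Since $\phi$ is subadditive,

$$T(a)=\max_{a'\in M(G)}\big[S(a')-K\phi(|a-a'|)\big]$$

is a $K$-regular, flip-invariant extension of $S$ to the cube.

Consider the program whose points are the distributions $y$ on $\{\pm1\}^n$, with their agreement vectors and partial sums as further coordinates. Let its objective be

$$\Theta=H(y)=\sum_kg(y_1+\dots+y_{k-1},\,y_k).$$

Apply Proposition 4. To the resulting system, add one table of weight zero for every set of between 2 and $W+1$ variables. Require these tables to be consistent with each other and with the edge tables.

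Now all feasible beliefs have $a(b)\in M(G)$. There $T(a)=S(a)\le\log Z(J')-J'\cdot a$ for every $J'$, so Eq. 8 holds with $B=\infty$. The beliefs in S2 remain feasible, because we can fill the new tables with the marginals of the symmetrized distribution $\frac12(y(x)+y(-x))$. We conclude as in the Exactness Corollary. □

**Corollary: Widths Two and Three**
*For $W=2$ or $W=3$, the graph $G$ has an RG of region-width at most $W$ that is exact for all $J$ if and only if $G$ has no $K_5$ minor.*

**Proof:** Suppose $G$ has no $K_5$ minor. By [Barahona and Mahjoub, 1986], a vector in $[0,1]^E$ then lies in $M(G)$ as soon as its restriction to each cycle is realized by a distribution on that cycle. Cycles have tree-width 2, so this holds for all vectors in $L_3(G)$. Hence $L_3(G)=L_4(G)=M(G)$.

Now suppose that five disjoint connected sets of vertices are pairwise adjacent. Give each set a common spin. On any four of these five spins, use the uniform distribution on the states with sum zero. These distributions are mutually consistent, and all their pair correlations are $-\frac13$. Give the remaining vertices independent uniform spins. This defines a point of $L_4(G)$.

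A joint distribution with the same agreement vector would be constant on each of the five sets. The sum of the five spins would then have second moment $5-\frac{20}3<0$. So the point is not in $M(G)$. □

**Example:** The $m\times m$ grid has tree-width $m$. It nevertheless has a single RG, with at most three variables per region, that is exact for all interactions of any sign and strength. The complete graph $K_5$ has no such RG, even at width 3.

## 6 BOUNDED INTERACTIONS

The RGs of the previous section are very large. For bounded interactions we can control their size and remove the condition on $G$.

View $Z$ as a polynomial in $t_e=e^{J_e}$. A *circuit of complexity $s$* has at most $s$ binary gates $+,-,\times$, with leaves labeled $t_e$ or $1$, and all its formal degrees are at most $s$. The formal degree is 1 at a leaf. It is the maximum of the input degrees at a gate $\pm$, and their sum at a gate $\times$.

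**Theorem 2: Size**
*Let $B$ be a positive integer, and let $Z$ have a circuit of complexity $s$. Then $G$ has an RG with at most three variables per region that is exact up to $B$. The number of regions is polynomial in $n$, $B$ and $s$.*

**Proof:** We construct the entropy program required by the Exactness Corollary. Below, $K$ denotes a sufficiently large moderate number.

Write each leaf $t$ as $(t+1)-1$, and carry positive and negative parts separately through the circuit. This gives $Z=Z_+-Z_-$, where $Z_+$ and $Z_-$ are computed by two disjoint circuits of complexity $O(s)$ without subtraction. Delete all gates that do not feed an output. Give the gates and leaves of the two circuits the signs $\epsilon_\gamma=+1$ and $\epsilon_\gamma=-1$ respectively.

*The polytope.* The variables are the inputs $t_e\in[4^{-B},4^B]$, a *value* $v_\gamma$ and a *flow* $f_\gamma$ for each gate or leaf, and the further quantities named in the following linear constraints.

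- The value of a leaf is its label. At a sum gate $\gamma$ with inputs $\alpha,\beta$ we have $v_\gamma=v_\alpha+v_\beta$.
- A product gate sends the flow $f_\gamma$ to each of its inputs. A sum gate sends $p_\gamma$ to $\alpha$ and $q_\gamma$ to $\beta$, where $p_\gamma+q_\gamma=f_\gamma$. Except at the two outputs, $f_\gamma$ is the total flow received.
- The output values and flows satisfy $v_+=v_0+v_-$ and $f_+=1+f_-$, where $v_0$ stands for $Z$. We count this as one more sum gate. It has sign $-1$, value $v_+$, flow $f_+$, input values $(v_0,v_-)$, and $(p,q)=(1,f_-)$.
- The coordinate $a_e\in[0,1]$ is the sum of $\epsilon_\gamma f_\gamma$ over the leaves labeled $t_e$.

We will enforce the following *product equations* by a penalty:

$$v_\gamma=v_\alpha v_\beta\ \text{ at product gates},\qquad p_\gamma v_\gamma=f_\gamma v_\alpha\ \text{ at sum gates}.$$

With one new variable per sum gate, all of them take the form $z=xy$.

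For given $t=e^{J'}$, the linear and product equations have a unique solution, which we call the *true point*. The chain rule shows that it has $a=\nabla\log Z(J')$. Its values are positive, and by the degree bound they and their reciprocals are moderate. The same holds for its flows, which are sums over paths of products of ratios of values. We may thus confine all variables other than the $a_e$ to $[1/R,R]$, for a moderate integer $R$, without excluding any true point.

*The objective.* For an equation $z=xy$, put $R'=2R^2$. Consider two bits that equal 1 with probabilities $x/R'$ and $y/R'$, and that both equal 1 with probability $z/R'^2$. Their joint probabilities $P_{ij}$ are nonnegative affine functions of the variables, and we add them as coordinates. The mutual information of the bits is

$$g(P_{11}+P_{10},\,P_{01}+P_{00})-g(P_{11},P_{01})-g(P_{10},P_{00}).$$

It vanishes if $z=xy$, and by Pinsker's inequality it is at least $(z-xy)^2/R'^4$. Let $\mathcal I$ be the sum of these mutual informations, and put

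$$\Theta=\sum_{\text{sum gates}}\epsilon_\gamma\,g(p_\gamma,q_\gamma)-N\mathcal I.$$

By the homogeneity of $g$, rescaling the variables turns this into an entropy program. It has polynomial bit size if $N$ is moderate.

*The maximum.* Take any feasible point. Let $J'=\log t$, and let $\varepsilon$ be the largest violation of a product equation. Compare the point with the true point for the same $t$, going first forward through the values and then backward through the flows. There are $O(s)$ steps, and all denominators are at least $1/R$. So all variables are within $K\varepsilon$ of their true values.

Let $\lambda_\gamma$ be the true ratio $v_\alpha/v_\gamma$ at a sum gate, and set

$$X_\gamma=-p_\gamma\log\lambda_\gamma-q_\gamma\log(1-\lambda_\gamma).$$

Using the true values and the given flows, $f_\gamma\log v_\gamma$ equals $f_\gamma\log v_\alpha+f_\gamma\log v_\beta$ at a product gate. At a sum gate it equals $p_\gamma\log v_\alpha+q_\gamma\log v_\beta+X_\gamma$. When we add these identities with their signs, the internal terms cancel and leave

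$$\log Z(J')=J'\cdot a+\sum_{\text{sum gates}}\epsilon_\gamma X_\gamma. \tag{9}$$

The difference $X_\gamma-g(p_\gamma,q_\gamma)$ is $f_\gamma$ times a Kullback–Leibler divergence. Bounding it by the $\chi^2$ divergence gives

$$0\le X_\gamma-g(p_\gamma,q_\gamma)\le\frac{(p_\gamma-\lambda_\gamma f_\gamma)^2}{f_\gamma\lambda_\gamma(1-\lambda_\gamma)}\le K\varepsilon^2. \tag{10}$$

The Hessian of $\log Z$ is the covariance matrix of the indicators $[x_i=x_j]$. Under the uniform distribution this matrix is $\frac14$ times the identity. On our range of inputs, the distribution of Eq. 1 is at least $1/K$ times the uniform one. So the smallest eigenvalue of the Hessian is at least the reciprocal of a moderate number.

Now let $|J|<B$ and $d=|J-J'|$. Combining the Hessian bound with Eqs. 9 and 10, and enlarging $K$, we get

$$\begin{aligned}J\cdot a+\Theta&\le\log Z(J')+(J-J')\cdot\nabla\log Z(J')+K\varepsilon d+K\varepsilon^2-N\varepsilon^2/K\\&\le\log Z(J)-d^2/K+K\varepsilon d+K\varepsilon^2-N\varepsilon^2/K.\end{aligned}$$

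For an integer $N\ge K^4+K^2$ this is at most $\log Z(J)$. The true point for $t=e^J$ attains equality. The Exactness Corollary now applies. □

**Corollary: All Graphs and Planar Graphs**
*For every $G$ and every finite $B$, some RG of region-width at most 2 is exact up to $B$. If $G$ is planar, the number of regions can be taken polynomial in $n$ and $B$. If $G$ has a cycle, region-width 1 is not enough for any $B>0$.*

**Proof:** Every $Z$ has some circuit, which proves the first claim.

If $G$ is planar, triangulate it using extra edges with $t_e=1$. The sets of agreeing edges are then the edge sets that meet each face an odd number of times, and each arises from two states. Replacing every vertex of the dual graph by a triangle turns these sets into perfect matchings [Fisher, 1966]. By [Kasteleyn, 1963], $Z$ is therefore $\pm2$ times the Pfaffian of a matrix of order $O(n)$ with entries $0,\pm1,\pm t_e$. Pfaffians have division-free circuits of polynomial size and formal degree [Mahajan et al., 2004].

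Finally, consider an exact RG of width at most 1. We may fix the node beliefs to be uniform. Inner regions have at most two variables. The graph of an outer region is a forest, so its largest entropy, given the registers on that forest, is a constant plus one term $h$ per register. The minimization thus splits into independent problems, one for each pair of variables. The optimal $a_e$ then depends only on $J_e$. This is false for the true marginals if $e$ lies on a cycle. □

A binary pairwise model with external fields can be rewritten in the form of Eq. 1 by adding one spin $x_0$ adjacent to all the others. Its node marginals become agreement probabilities with $x_0$. After this standard rewriting, Theorem 2 applies to all binary pairwise models with bounded parameters.

## 7 DISCUSSION

We have determined the region-width that exactness requires for the Ising model without fields. For arbitrary interactions it is set by the tightness of a linear relaxation. For bounded interactions it is at most 2, and the remaining cost appears in the number of regions.

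The exact cases we know of in the literature rely on a junction tree or on a special form of the interactions, such as disorder points; see the review [Pelizzola, 2005]. There is no conflict with the converse in [Pakzad and Anantharam, 2005], since our RGs use copies of a region that carry different beliefs. The loop regions of [Welling et al., 2005] and [Gelfand and Welling, 2012] have width 2 and are designed to be exact in limiting cases, for example when the nonzero interactions form a tree. In [Chertkov et al., 2008], exactness on planar models comes from a Pfaffian correction applied after belief propagation.

The closest construction is that of [Průša and Werner, 2015], which encodes arbitrary linear programs in the local marginal polytope by gadgets for elementary linear operations. There the model and its costs are designed for the purpose. Here the model is given, and all equations have to be enforced by entropy terms, which is the role of Proposition 2 and Eq. 7. The Lemma is the classical exact penalty argument [Clarke, 1983] with a different modulus of continuity. The reduction to one subtraction is from [Valiant, 1980]. The flows are the backward derivatives of [Baur and Strassen, 1983], which were used for inference in [Darwiche, 2003].

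Our RGs do not give a practical algorithm. Their counting numbers are very large, their optimal beliefs have zero entries, and we have not made the constant $C$ in Eq. 3 vanish. They show that any argument that exactness requires large width must assume more than C1 and C2. It remains open whether exactness at bounded width is possible with strictly positive beliefs at a stable fixed point of GBP. It is also open whether planar graphs have RGs of bounded width and polynomial size that are exact for unbounded interactions.
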